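\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\ARS}{\mathcal{A}_{\mathrm{RS}}}

\title{Dreaming neural networks solved by\\ adding a neuron and removing an archetype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network that learns from noisy examples needs fewer of them if its couplings are reshaped by a sleeping mechanism. The theory of this effect, due to Aquaro, Alemanno, Kanter, Durante, Agliari and Barra, rests on a replica symmetric formula for the quenched pressure, obtained by interpolating a three-layer system with imaginary neurons. Here we give a short proof that uses one real layer and no interpolation. Self-averaging makes a random projection of the hidden layer Gaussian; this single fact gives the cost of a neuron and the cost of an archetype, and the pressure is their weighted sum. The argument covers all loads, temperatures, sleeping times and dataset sizes. Replica symmetry is assumed only for three real observables of the network itself, and the self-consistent equations are deduced rather than imposed. Two slips in the printed formula are corrected.
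\end{abstract}

\tableofcontents

\section{Introduction}

Statistical mechanics predicts when a neural network works by means of phase diagrams, and these are read off one function, the quenched pressure. As models gain biological detail its computation tends to grow longer, so it is worth asking how much of that computation is needed.

We address this question for the Learning and Dreaming (LaD) model of Aquaro et al.~\cite{LaD} (see also \cite{LaDj}), in which the sleeping kernel of \cite{FAB} is built on noisy examples of unseen archetypes. Their main result, Theorem 1 of \cite{LaD}, expresses the pressure through the order parameters under the assumption that these self-average. Its proof, like the one for perfect data \cite{AABF} and the recent one for layered networks \cite{DLAM}, follows Guerra's scheme. The network is rewritten as a three-layer system with complex weights and is deformed into a one-body system; five constants are tuned so that the derivative along the deformation reduces to a constant plus fluctuations; the fluctuations are then discarded, for every intermediate system.

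We show that the deformation can be dispensed with, by joining two classical ideas.\\
The first is the cavity method, in the form of Aizenman, Sims and Starr \cite{ASS}: a pressure is a sum of increments. Once the visible neurons are summed out, the LaD model is a perceptron with positive weights, of the type treated by cavity arguments in \cite{Mezard,ST,Talagrand}, and the functional we shall meet is Gardner's \cite{Gardner}. Deducing replica symmetric equations from self-averaging goes back to Pastur and Shcherbina \cite{PS} and, for the Hopfield model, to Pastur, Shcherbina and Tirozzi \cite{PST}.\\
The second is that a random projection of a high-dimensional vector with concentrated norm and overlap is Gaussian. This is due to Sudakov \cite{Sudakov} and Diaconis and Freedman \cite{DF}; for non-zero overlap see Wee and Tatikonda \cite{WT}. We reprove the version we need.\\
The point that keeps our proof short is that this fact gives \emph{both} increments. A new neuron sees a random projection of the hidden layer. Removing an archetype amounts to setting one hidden coordinate to zero, and by rotation invariance a coordinate is a random projection too.

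Our result, like that of \cite{LaD}, is conditional on replica symmetry; for the Hopfield model, another conditional result is obtained by interpolation in \cite{ABBFP}. Unconditional variational formulas have recently been found for neighbouring models \cite{CCM,ABCHIM,OAI}. None of these works is used here. The only results we quote are two textbook facts on Gaussian matrices, stated where they are needed.

Sec.~\ref{sec:defs} sets up the model, Sec.~\ref{sec:rs} states the theorem and compares it with the printed one, and Sec.~\ref{sec:concl} draws conclusions. The proof is in the appendices: Appendix \ref{app:A} computes the pressure, and Appendix \ref{app:B} derives the self-consistent equations and translates the result into the variables of \cite{LaD}.

\section{The LaD model seen from its hidden layer}

\subsection{The LaD network: definitions}\label{sec:defs}

\subsubsection{The LaD network: cost function and partition function}

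There are $N$ neurons $\sigma_i=\pm1$, $K$ archetypes and $M\ge1$ examples per archetype. We fix the load $\alpha>0$, the inverse temperature $\beta>0$, the sleeping time $t\ge0$, the dataset quality $r\in(0,1]$ and a source $J\in\mathbb R$, and we write
\[
\rho:=\frac{1-r^2}{Mr^2},\qquad \tau:=\frac{t}{1+t}.
\]
The thermodynamic limit is $N\to\infty$ along any sequence with $K/N\to\alpha$.

The archetype to be retrieved is $\xi\in\{-1,1\}^N$. Its examples have entries $\xi_i\chi_i^a$, where the $\chi^a_i$ are independent signs of mean $r$. Put
\[
Y_i:=\frac1{rM}\sum_{a=1}^M\chi_i^a,\qquad y_i:=\frac{Y_i}{\sqrt{1+\rho}},
\]
so that $Y_i$ has mean $1$ and variance $\rho$, $\E y_i^2=1$ and $|y_i|\le1/r$. Throughout, $(Y,y)$ is a copy of $(Y_i,y_i)$ and $\psi$ is an independent standard Gaussian.

\begin{defn}\label{def:model}
Let $X$ be the $N\times K$ matrix whose first column is $(\xi_iy_i)_i$ and whose other entries are independent standard Gaussians, and let $\C:=X^{\top}X/N$. The cost function and the partition function are
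\begin{equation}
\mathcal H(\sigma):=-\frac1{2N}\,\sigma^{\top}X\,\frac{1+t}{1+t\C}\,X^{\top}\sigma,\qquad
\Z_{N,K}:=\sum_\sigma e^{-\beta\mathcal H(\sigma)+J\xi\cdot\sigma}.
\end{equation}
\end{defn}

\begin{rem}
Gaussian columns for the non-retrieved archetypes are part of the definition of the quenched average in \cite[Definition 3 and Remark 2]{LaD}. We make no claim on other distributions, for which the pressure may differ \cite{ABCHIM}. Multiplying $\sigma_i$ and the row $X_i$ by $\xi_i$, we may and do take $\xi_i=1$; the rows are then i.i.d.
\end{rem}

\begin{lemma}\label{lem:rep}
For $z\in\mathbb R^K$ let $h_i:=X_i\cdot z/\sqrt N$, and let $U(h):=2\cosh(J+\sqrt\beta\,h)\,e^{-\tau h^2/2}$. Then
\begin{equation}\label{eq:Zhat}
\hZ_{N,K}:=\int\frac{dz}{(2\pi)^{K/2}}\,e^{-(1-\tau)|z|^2/2}\prod_{i=1}^NU(h_i)=\det(1-\tau+\tau\C)^{-1/2}\,\Z_{N,K}.
\end{equation}
\end{lemma}

\begin{proof}
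Write each $2\cosh$ as a sum over $\sigma_i$. The exponent becomes
\begin{equation}\label{eq:joint}
-\tfrac12\,z^{\top}(1-\tau+\tau\C)z+\sqrt{\beta/N}\,\sigma^{\top}Xz+J\textstyle\sum_i\sigma_i .
\end{equation}
Integrate over $z$ and use $(1-\tau+\tau\C)^{-1}=(1+t)(1+t\C)^{-1}$.
\end{proof}

We denote by $\omega$ the probability measure on $(\sigma,z)$ with exponent \eqref{eq:joint}, as well as its products over replicas, and we set $\langle\cdot\rangle:=\E\,\omega(\cdot)$.

\subsubsection{The LaD network: order parameters}

Some order parameters of \cite{LaD} involve the multi-spins $k_i=\sigma_i+\mathrm i\sqrt{\tau/\beta}\,\phi_i$, where the $\phi_i$ have standard Gaussian priors. Since $U(h)=\sum_{\sigma=\pm1}\E_\phi\,e^{J\sigma+\sqrt\beta kh}$, the three-layer integral of \cite{LaD} is exactly $\hZ_{N,K}$, and its $(\sigma,z)$-marginal is $\omega$. Differentiating this expression of $U$ shows that three-layer averages of multi-spins are given by
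\begin{equation}\label{eq:k}
\sqrt\beta\,\omega(k_i)=\omega\Big(\frac{U'}{U}(h_i)\Big),\qquad \beta\,\omega(k_i^2)=\omega\Big(\frac{U''}{U}(h_i)\Big).
\end{equation}
The proof uses only the right-hand sides.

\begin{defn}
With $z_\perp:=(z_2,\dots,z_K)$ and replica labels $a,b$, the order parameters are
\[
\mu:=\frac{\sum_iy_i\sigma_i}{N\sqrt{1+\rho}},\qquad
q_{ab}:=\frac{k^{(a)}\cdot k^{(b)}}N,\qquad
p_{ab}:=\frac{z_\perp^{(a)}\cdot z_\perp^{(b)}}K,\qquad
\zeta:=\frac{z_1}{\sqrt N}.
\]
\end{defn}

\subsection{The LaD network: pressure under replica symmetry}\label{sec:rs}

\begin{defn}\label{def:RS}
The network is \emph{replica symmetric} if, in the thermodynamic limit, $\zeta$, $p_{11}$ and $p_{12}$ converge in probability under $\langle\cdot\rangle$ to constants $\bar\zeta$, $\bar P$ and $\bar p$.
\end{defn}

\begin{rem}
This is a part of what is assumed in \cite{LaD}, where all order parameters self-average along the whole interpolation. The role of $\zeta$ is played there by $\eta:=\sum_iy_ik_i/(N\sqrt{1+\rho})$. Integrating over $z_1$ at fixed $k$ gives
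\[
\langle(\zeta-c\bar\eta)^2\rangle=c^2\langle(\eta-\bar\eta)^2\rangle+\frac{1+t}N,\qquad c=(1+t)\sqrt{\beta(1+\rho)},
\]
so the hypothesis $\langle(\eta-\bar\eta)^2\rangle\to0$ of \cite{LaD} yields the convergence of $\zeta$.
\end{rem}

Given trial values $(\mu,q,Q,p,P)$, put
\[
v:=P-p,\qquad D:=1+\alpha\tau v,\qquad \Lambda:=\frac{1-(1+t)\beta(Q-q)}{1+t},\qquad B:=\beta\mu\,\frac{1+t}{D+t},
\]
and, for $p\ge0$ and $v,\Lambda>0$, define
\begin{equation}\label{eq:ARS}
\begin{split}
\ARS:={}&\frac\alpha2\Big(\frac{\beta q}{\Lambda}-\log\Lambda\Big)+\log\frac2{\sqrt D}
+\E\log\cosh\Big(J+\frac{BY+\sqrt{\alpha\beta p}\,\psi}{D}\Big)\\
&+\frac{\alpha\beta}2\Big(p(q-Q)+\frac vD-vQ\Big)-\frac{\alpha\tau p}{2D}-\frac{(1+\rho)\mu B}{2D}.
\end{split}
\end{equation}

\begin{thm}\label{thm}
Suppose that the network is replica symmetric.
\begin{itemize}
\item[(i)] The averages $\langle\mu\rangle,\langle q_{12}\rangle,\langle q_{11}\rangle$ have limits $\bar\mu,\bar q,\bar Q$. The point $(\bar\mu,\bar q,\bar Q,\bar p,\bar P)$ is stationary for $\ARS$ (with a one-sided derivative if $\bar p=0$), and
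\begin{equation}\label{eq:main}
\lim\frac1N\E\log\hZ_{N,K}=\ARS(\bar\mu,\bar q,\bar Q,\bar p,\bar P).
\end{equation}
\item[(ii)] The average of $\log\cosh$ in \eqref{eq:ARS} differs from
\begin{equation}\label{eq:largeM}
\E\log\cosh\Big(J+\frac{B+\sqrt{\alpha\beta p+B^2\rho}\;\psi}{D}\Big)
\end{equation}
by at most $\beta^3|\mu|^3\rho\sqrt{1+\rho M}/M$, and $|\bar\mu|\le1$. Thus, for $M\gg1$, the dataset enters only through $\rho$.
\end{itemize}
\end{thm}

\begin{proof}
Appendix \ref{app:A} computes the change of $\E\log\hZ_{N,K}$ caused by one neuron and by one archetype, and adds them up to the formula \eqref{eq:Phi}. Appendix \ref{app:B} shows that this is the stationary value \eqref{eq:main} and proves (ii).
\end{proof}

\begin{cor}\label{cor}
In the same setting, let $W:=\bar BY+\sqrt{\alpha\beta\bar p}\,\psi$ and $T:=\tanh(J+W/\bar D)$. The mean Mattis magnetization $\langle\xi\cdot\sigma\rangle/N$ tends to $\E T$, and
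\begin{gather*}
(1+\rho)\bar\mu=\E(YT),\qquad \bar\Lambda\bar v=1,\qquad \bar p=\beta\bar q\,\bar v^2,\\
\bar D^2\bar q=\E(T-\tau W/\beta)^2,\qquad \bar D^2(\bar Q-\bar q)=1-\E T^2-\tau\bar D/\beta .
\end{gather*}
\end{cor}

\begin{proof}
Insert the explicit form \eqref{eq:Psi} of $\Psi$ into \eqref{eq:ident}, and use \eqref{eq:sc}.
\end{proof}

\begin{rem}\label{rem:slips}
Set $J=0$, substitute \eqref{eq:largeM} in \eqref{eq:ARS} and write $\alpha v=(D-1)(1+t)/t$. The result is, term by term, the formula in Theorem 1 of \cite{LaD}, once two slips in that statement are corrected.

First, the printed formula has $(B/D)^2\rho$ in place of $B^2\rho$ under the square root. Appendix E of \cite{LaD} agrees with \eqref{eq:ARS} until its two Gaussian variables are merged into one, and the extra factor appears in that step. It has no effect if $t\rho\bar\mu=0$.

Second, Lemma 1 of \cite{LaD} omits the determinant in \eqref{eq:Zhat}, so the printed formula is the pressure of $\hZ$. That of $\Z$ is
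\begin{equation}
\lim\frac1N\E\log\Z_{N,K}=\ARS(\bar\mu,\bar q,\bar Q,\bar p,\bar P)+\frac\alpha2\int\log\frac{1+t\lambda}{1+t}\,d\nu_\alpha(\lambda),
\end{equation}
where $\nu_\alpha$ is the Marchenko--Pastur law of ratio $\alpha$ and mean one. Indeed, for a fully Gaussian $X$ the mean spectral distribution of $\C$ converges weakly to $\nu_\alpha$ \cite{MP}; one column does not matter, by interlacing; and $\E\operatorname{tr}\C=K$ makes the logarithm uniformly integrable. The added term depends only on $\alpha$ and $t$, so it does not affect the extremization.
\end{rem}

\begin{rem}
At $J=0$, the symmetry $(\sigma,z)\to(-\sigma,-z)$ forces $\bar\zeta=\bar p=0$ in Definition \ref{def:RS}. Retrieval is therefore described, as usual, by letting $J\downarrow0$ after $N\to\infty$. The pressure is $1$-Lipschitz in $J$. Hence, if replica symmetry holds along a sequence $J\downarrow0$ and the barred values converge, their limit is stationary at $J=0$ and satisfies \eqref{eq:main}.
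\end{rem}

\section{Conclusions}\label{sec:concl}

\begin{itemize}
\item On the model: for the hidden layer, sleeping only moves a fraction $\tau$ of the quadratic confinement from $z$ to the fields $h_i$. The sleeping network is thus no harder than the awake one, and $\bar D$ comes from a one-dimensional Gaussian integral.
\item On the method: two exact ratios and one projection lemma replace the interpolating system, its five constants, its derivative and its one-body endpoint. Every average in the proof is taken with a probability measure.
\item On the hypothesis: self-averaging is needed only at the point of the phase diagram under study, so no path that might cross a phase transition is involved. Where it holds is a separate question, which neither \cite{LaD} nor this paper settles.
\end{itemize}

\appendix

\section{Two ratios for the quenched pressure}\label{app:A}

Put $w:=z/\sqrt N$. Let $X_0=(y,g)$ be a new independent row, with $g$ standard Gaussian in $\mathbb R^{K-1}$, and let $h_0:=X_0\cdot w$. We write $\gamma_s$ for the centred Gaussian density of variance $s$, and $\Rightarrow$ for convergence in law.

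Call a sequence of random variables \emph{tame} if each of its moments is bounded for large $N$. By Jensen's inequality, averaging with $\omega$ preserves tameness. If a tame sequence converges in law, its expectations converge.

Rotating the last $K-1$ columns of $X$ preserves their law and rotates $z_\perp$. Hence, under $\langle\cdot\rangle$, the law of the replicas $z_\perp^{(a)}$ is invariant under a common rotation, and
\begin{equation}\label{eq:rot}
\big(z_K^{(a)}\big)_{a\le n}\ \overset{d}{=}\ \big(g\cdot z_\perp^{(a)}/|g|\big)_{a\le n}.
\end{equation}

\begin{lemma}\label{lem:tame}
The variables $e^{|w|^2}$, $e^{|h_0|}$ and $z_K$ are tame. Moreover $\bar p\ge0$ and $\bar v=\bar P-\bar p\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:joint}, given $X$ and $\sigma$ the vector $z$ is Gaussian, with covariance $\Sigma=(1-\tau+\tau\C)^{-1}\le1+t$ and mean $\sqrt{\beta/N}\,\Sigma X^\top\sigma$. Thus $|w|\le(1+t)(\sqrt\beta\,\|X\|+|g'|)/\sqrt N$, with $g'$ standard Gaussian in $\mathbb R^K$. The first column of $X$ has norm at most $\sqrt N/r$. The norm of an $n\times n'$ standard Gaussian matrix exceeds $\sqrt n+\sqrt{n'}+\delta$ with probability at most $e^{-\delta^2/2}$ \cite[Theorem II.13]{DS}. So there are $c_1,c_2>0$ such that $|w|>c_1+\delta$ has probability at most $2e^{-c_2N\delta^2}$ for all $\delta>0$, and $e^{|w|^2}$ is tame. The same follows for $e^{|h_0|}$ and, by \eqref{eq:rot}, for $z_K$, because
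\[
\E_{X_0}e^{n|h_0|}\le2e^{n|w|/r+n^2|w|^2/2},\qquad
\E_g\Big(\frac{g\cdot z_\perp}{|g|}\Big)^{2n}\le(2n-1)!!\,\Big(\frac{N|w|^2}{K-1}\Big)^n .
\]
Finally, $\omega(p_{12})=|\omega(z_\perp)|^2/K\ge0$ and $\omega(p_{11}-p_{12})=K^{-1}\sum_{\nu\ge2}\mathrm{Var}_\omega(z_\nu)$. Here $\mathrm{Var}_\omega(z_\nu)\ge\Sigma_{\nu\nu}\ge(1-\tau+\tau\C_{\nu\nu})^{-1}$, which has mean at least $1$ since $\E\,\C_{\nu\nu}=1$.
\end{proof}

\begin{lemma}[Gaussian projections]\label{lem:proj}
Let $x:=\bar\zeta y+\sqrt{\alpha\bar p}\,\psi$ and $s:=\alpha\bar v$. For bounded continuous $F$,
\begin{align}
\omega\big(F(y,h_0,|w|^2)\big)&\Rightarrow\int F(y,h,\bar\zeta^2+\alpha\bar P)\,\gamma_s(h-x)\,dh,\label{eq:projrow}\\
\omega\big(F(z_K)\big)&\Rightarrow\int F(h)\,\gamma_{\bar v}(h-\sqrt{\bar p}\,\psi)\,dh.\label{eq:projcol}
\end{align}
Moreover, \eqref{eq:projrow} holds jointly for finitely many continuous $F$ of at most exponential growth.
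\end{lemma}

\begin{proof}
Given $y$ and $n$ replicas, the variables $G_a:=g\cdot z_\perp^{(a)}/\sqrt K$ are centred Gaussians with covariance $p_{ab}$, which tends in probability to $\bar p+\bar v\delta_{ab}$. So, jointly with $y$, $(G_a)_a\Rightarrow(\sqrt{\bar p}\,\psi+\sqrt{\bar v}\,\psi_a)_a$, with new independent standard Gaussians $\psi_a$. Now
\[
h_0^{(a)}=y\zeta^{(a)}+\sqrt{K/N}\,G_a,\qquad |w^{(a)}|^2=(\zeta^{(a)})^2+\frac KN\,p_{aa},\qquad (z_K^{(a)})_a\overset d=\frac{\sqrt K}{|g|}\,(G_a)_a,
\]
and $|g|/\sqrt K\to1$ in probability. Since $\E\,\omega(F)^n=\langle F^{(1)}\cdots F^{(n)}\rangle$, every moment of the left-hand sides converges to that of the right-hand sides. The variables are bounded, so they converge in law. For $F$ of exponential growth, truncation at level $L$ changes $\omega(F)$ by at most $\langle F^2\rangle/L$ in mean, and $\langle F^2\rangle$ is bounded by Lemma \ref{lem:tame}. Joint convergence follows by taking linear combinations.
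\end{proof}

\paragraph{Adding a neuron.} In the variable $w$,
\[
\hZ_{N,K}=\Big(\frac N{2\pi}\Big)^{K/2}\int dw\prod_{i=1}^NV_i,\qquad V_i:=U(X_i\cdot w)\,e^{-(1-\tau)|w|^2/2}.
\]
The factors $V_i$ do not contain $N$, so adjoining the row $X_0$ gives the first exact ratio,
\begin{equation}
\hZ_{N+1,K}/\hZ_{N,K}=(1+1/N)^{K/2}\,\omega(V_0).
\end{equation}
By Jensen's inequality, $-\frac12\omega(h_0^2+|w|^2)\le\log\omega(V_0)\le\omega(V_0)$, so $\log\omega(V_0)$ is tame. Then \eqref{eq:projrow} gives
\begin{equation}\label{eq:row}
\E\log\frac{\hZ_{N+1,K}}{\hZ_{N,K}}\to\frac\alpha2-\frac{1-\tau}2(\bar\zeta^2+\alpha\bar P)+\E\Psi(x,s),
\end{equation}
where, by completing the square,
\begin{equation}\label{eq:Psi}
\Psi(x,s):=\log\int U(h)\gamma_s(h-x)\,dh
=\log\frac{2}{\sqrt D}+\frac{\beta s-\tau x^2}{2D}+\log\cosh\Big(J+\frac{\sqrt\beta\,x}D\Big),\quad D=1+\tau s.
\end{equation}

\paragraph{Removing an archetype.} Setting $z_K=0$ in \eqref{eq:Zhat} deletes the last column of $X$. If $f$ denotes the density of $z_K$ under $\omega$, this gives the second exact ratio,
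\begin{equation}
\hZ_{N,K-1}/\hZ_{N,K}=\sqrt{2\pi}\,f(0).
\end{equation}
Given $\sigma$ and the other coordinates, $z_K$ is Gaussian with some mean $\ell$ and variance $1/\kappa$, where $\kappa:=1-\tau+\tau\C_{KK}$. Note that $\kappa$ is tame, $\kappa\ge1-\tau>0$ and $\E\kappa=1$. Thus $f(\cdot)=\omega(\gamma_{1/\kappa}(\cdot-\ell))$, which has two consequences.

First, $|f'|\le\kappa$, so $\E|f(0)-\omega(\gamma_\epsilon(z_K))|\le\sqrt\epsilon$. Applying \eqref{eq:projcol} to $F=\gamma_\epsilon$ and letting $\epsilon\to0$, we get $f(0)\Rightarrow\gamma_{\bar v}(\sqrt{\bar p}\,\psi)$. Second, Jensen's inequality and $\omega(\ell^2)\le\omega(z_K^2)$ give
\[
\sqrt\kappa\;e^{-\kappa\,\omega(z_K^2)/2}\le\sqrt{2\pi}\,f(0)\le\sqrt\kappa,
\]
so $\log f(0)$ is tame. Therefore
\begin{equation}\label{eq:col}
\E\log\frac{\hZ_{N,K}}{\hZ_{N,K-1}}\to-\E\log\Big(\sqrt{2\pi}\,\gamma_{\bar v}(\sqrt{\bar p}\,\psi)\Big)=\frac12\Big(\log\bar v+\frac{\bar p}{\bar v}\Big).
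\end{equation}

\paragraph{Summing.} Reach $(N,K)$ by unit steps through the points $(n,\lceil\alpha n\rceil)$, $n\le N$, followed by $o(N)$ steps in $K$. This takes $N-1$ steps of type \eqref{eq:row} and $\alpha N+o(N)$ of type \eqref{eq:col}, and both limits hold along every sequence of load $\alpha$. By Ces\`aro's lemma, $N^{-1}\E\log\hZ_{N,K}\to\Phi(\bar\zeta,\bar p,\bar v)$, where
\begin{equation}\label{eq:Phi}
\Phi(\zeta,p,v):=\E\Psi\big(\zeta y+\sqrt{\alpha p}\,\psi,\alpha v\big)-\frac{1-\tau}2\big(\zeta^2+\alpha(p+v)\big)+\frac\alpha2\Big(1+\log v+\frac pv\Big).
\end{equation}

\section{Self-consistency and the large dataset limit}\label{app:B}

Let $u:=\log U$. Primes on $\Psi$ denote derivatives in $x$, evaluated at the pair $(x,s)$ of Lemma \ref{lem:proj}.

\paragraph{Averages at one neuron.} In the network enlarged by $X_0$, the law of $w$ is $\omega_+(\cdot)=\omega(\,\cdot\,V_0)/\omega(V_0)$. By Lemma \ref{lem:proj}, jointly for continuous $F(y,h)=O(1+h^2)$,
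\[
\omega_+\big(F(y,h_0)\big)\Rightarrow[F]:=e^{-\Psi(x,s)}\int F(y,h)\,U(h)\,\gamma_s(h-x)\,dh .
\]
These variables are tame. Indeed, $(1+\log\lambda)^2$ is concave for $\lambda\ge1$, so
\[
\omega_+(h_0^2)^{1/2}\le1+\log\omega_+(e^{|h_0|})\le1+\omega(e^{|h_0|}V_0)-\log\omega(V_0).
\]
Any neuron $i$ can be regarded as the last one added. Hence, for two such functions,
\begin{equation}\label{eq:site}
\E\Big(\omega\big(F_1(y_i,h_i)\big)\,\omega\big(F_2(y_i,h_i)\big)\Big)\to\E\big([F_1][F_2]\big),
\end{equation}
and the left-hand side does not depend on $i$. In these convolutions, derivatives in $x$ may fall on either factor, which gives
\[
[u']=\Psi',\qquad [U''/U]=\Psi''+\Psi'^2,\qquad [h]=x+s\Psi',\qquad [hu']-[h][u']=s\Psi''.
\]
Combining this with \eqref{eq:k} and with $\sqrt\beta\,\omega(\sigma_i)=\omega(u'(h_i)+\tau h_i)$, we see that $\bar q,\bar Q,\bar\mu$ exist and that
\begin{equation}\label{eq:ident}
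\begin{gathered}
\beta\bar q=\E\Psi'^2,\qquad \beta(\bar Q-\bar q)=\E\Psi'',\\
\sqrt{\beta(1+\rho)}\,\bar\mu=\E\big(y(\bar D\Psi'+\tau x)\big),\qquad \sqrt\beta\,\langle\sigma_i\rangle\to\E(\bar D\Psi'+\tau x).
\end{gathered}
\end{equation}

\paragraph{Self-consistent equations.} The density of $w$ is proportional to $\prod_iV_i$. For an affine vector field $e(w)$, integration by parts therefore gives
\[
(1-\tau)\,\omega(e\cdot w)=\frac{\operatorname{div}e}N+\frac1N\sum_i\omega\big((e\cdot X_i)\,u'(h_i)\big).
\]
Take in turn $e=(1,0,\dots,0)$, $e=w-\omega(w)$ and $e=\omega(w)$. Apply $\E$ and pass to the limit, by Lemma \ref{lem:tame} on the left and by \eqref{eq:site} on the right:
\begin{equation}\label{eq:ibp}
(1-\tau)\bar\zeta=\E(y\Psi'),\qquad (1-\tau)s=\alpha+s\,\E\Psi'',\qquad (1-\tau)(\bar\zeta^2+\alpha\bar p)=\E(x\Psi')+s\,\E\Psi'^2 .
\end{equation}
We have $\E(x\Psi')=\bar\zeta\,\E(y\Psi')+\alpha\bar p\,\E\Psi''$, $\E(xy)=\bar\zeta$ and $\bar\Lambda=1-\tau-\E\Psi''$. So \eqref{eq:ident} turns these three relations into
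\begin{equation}\label{eq:sc}
\bar\zeta=\sqrt{\beta(1+\rho)}\,\frac{1+t}{\bar D+t}\,\bar\mu,\qquad \bar\Lambda\bar v=1,\qquad \bar p=\beta\bar q\,\bar v^2 .
\end{equation}
They make $\Phi$ stationary. Indeed, $\partial_s\Psi=\frac12(\Psi''+\Psi'^2)$ by the heat equation, so at $(\bar\zeta,\bar p,\bar v)$ the derivatives
\[
\partial_\zeta\Phi=\E(y\Psi')-(1-\tau)\bar\zeta,\qquad
\partial_p\Phi=\frac\alpha2\Big(\frac1{\bar v}-\bar\Lambda\Big),\qquad
\partial_v\Phi=\frac\alpha2\Big(\frac1{\bar v}-\bar\Lambda+\beta\bar q-\frac{\bar p}{\bar v^2}\Big)
\]
all vanish.

\paragraph{Proof of (i).} For trial values, define $\zeta$ from $\mu$ by the first relation in \eqref{eq:sc}. Then $(\zeta,p,v,q,\Lambda)$ are smooth coordinates on the domain of $\ARS$, and
\[
\sqrt\beta\,\zeta y=BY,\qquad \Big(1-\tau+\frac\tau D\Big)\zeta^2=\frac{(1+\rho)\mu B}D .
\]
Inserting \eqref{eq:Psi} into \eqref{eq:Phi} and subtracting from \eqref{eq:ARS} leaves
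\[
\ARS-\Phi=\frac\alpha2\Big(\beta q\Big(\frac1\Lambda-v\Big)-\log(\Lambda v)+(p+v)\Big(\Lambda-\frac1v\Big)\Big).
\]
The right-hand side and its gradient vanish when $\Lambda v=1$ and $p=\beta qv^2$. By \eqref{eq:sc}, at the barred point $\ARS$ is stationary and equals $\Phi(\bar\zeta,\bar p,\bar v)$, the limit found in Appendix \ref{app:A}.

\paragraph{Proof of (ii).} We use Lindeberg's replacement. The variable $Y-1$ is a sum of $M$ independent centred terms of variance $\rho/M\le(rM)^{-2}$, each bounded by $2/(rM)$. Each term, as well as a centred Gaussian of the same variance, has third absolute moment at most $2\rho/(rM^2)$. The third derivative in $Y$ of the $\log\cosh$ in \eqref{eq:ARS} is bounded by $|B/D|^3\le\beta^3|\mu|^3$. By Taylor's formula, replacing the terms by Gaussians one at a time changes the average by at most $\beta^3|\mu|^3\rho/(rM)$, and $1/r=\sqrt{1+\rho M}$. After the replacement, $BY+\sqrt{\alpha\beta p}\,\psi$ is Gaussian with mean $B$ and variance $\alpha\beta p+B^2\rho$, which is \eqref{eq:largeM}. Finally, $|\bar\mu|\le\E|y|\le1$. \qed

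\end{document}
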